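\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sgn}{sgn}

\title{A one-step proof of the propagation theorems for uncertainty sets
of scalar linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hill, Luo and Schwerdtfeger gave a rule for propagating the boundary of the
state uncertainty set of a scalar discrete-time plant with bounded
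disturbances. Their main theorems say that the rule produces only boundary
points of the next set, and that it produces every vertex. We give a short
proof that examines a single time step and uses neither a duality theorem nor
dynamic programming. As in the original, the state matrix is invertible and
the set being propagated has non-empty interior. For plants of order at least
two the theorems are obtained in full. For order one the vertex theorem is
false as originally stated, and we prove it for all vertices other than two
explicitly given numbers.
\end{abstract}

\section{Introduction}

When the disturbances acting on a linear system and on its measurements are
known only through bounds, the data determine the state only up to a set,
called the \emph{uncertainty set}. The recursive description of this set goes
back to \cite{Schweppe,Witsenhausen}; see also \cite{BR}. For interval bounds
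the set is a polytope, and it can be updated exactly by Fourier--Motzkin
elimination \cite{ShammaTu}.

Hill, Luo and Schwerdtfeger \cite{HLS14} proposed a different update for plants
with one input, one output and an invertible state matrix. A boundary point is
carried forward together with an outward normal, by a rule that involves only
two lines and a square in the plane. Assuming that the current set has
non-empty interior, their main results, Theorems 3.6 and 3.7 of \cite{HLS14},
state that the rule yields boundary points of the next set and misses none of
its vertices.

The proof in \cite{HLS14} sets up two linear programs over the whole
measurement history, and shows them to be dual with the help of the
Gohberg--Semencul formula. Dynamic programming then carries a normal at the new
vertex back by one step, and a further argument exchanges the resulting normal
for the one the rule prescribes. The closest later work is \cite{HLS16}, which
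recasts the results in terms of normal cones. Its proofs again rest on this
duality and on dynamic programming. The algorithm in \cite{HL17} quotes the
theorems of \cite{HLS16}.

In this paper the history plays no part, and no normal is carried backwards.
That the rule yields boundary points follows from one identity
(Lemma~\ref{lem:pair}). To show that it reaches a given vertex, we displace the
previous state along the first coordinate axis and adjust the input so that the
vertex stays fixed. Unless the prescribed normal is orthogonal to that axis, in
which case zero multipliers will do, the displaced state enters the interior of
the old set. For order at least two a vertex cannot come from the interior, so
a disturbance bound must block the displacement. That bound supplies the
multiplier the rule requires, by an explicit formula
(Proposition~\ref{prop:bdry}). For order one a vertex can come from the
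interior, and the vertex theorem needs an extra hypothesis
(Example~\ref{ex:one}).

The rule, its notation and the theorems are due to \cite{HLS14}. So are the use
of zero multipliers just mentioned and the fact that interior states can reach
only two particular faces of the new set. Lemma~\ref{lem:pair} is the usual
identity between a system and its adjoint, whose use for transporting normals
of reachable sets is classical; see \cite{LeeMarkus}, and \cite{BaierLe} for
discrete time. Sorting normals by the sign of one component is familiar from
Fourier--Motzkin elimination and is used in \cite{HLS14,HL17}. What is offered
here is the displacement argument, which makes the remaining machinery
unnecessary.

\section{Problem formulation}

The plant has order $m\ge1$ and transfer function
\[
P(\lambda)=\frac{n_1+n_2\lambda+\dots+n_{m+1}\lambda^m}
{1+d_2\lambda+\dots+d_{m+1}\lambda^m},
\]
with real coprime numerator and denominator, and with $d_{m+1}\ne0$. We
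abbreviate $d:=d_{m+1}$ and $n:=n_{m+1}$. At time $k$ the plant has input $v_k$
and output $y_k$, and a measurement $z_k$ is received. The initial state $\x_0$
is known, and so are the bounds $|v_k|\le1$ and $|y_k-z_k|\le1$.

\subsection{Notation and preliminaries}\label{sec:prelim}

The first standard basis vector of $\mathbb R^m$ is $\e_1$, and $(\x)_1$ is the
first component of $\x$. For a point $\x$ of a polytope $S\subset\mathbb R^m$,
the cone of outward normals is
\[
C^O_S(\x):=\{\x^*\ne\mathbf0:\ \ip{\x^*}{\x'}\le\ip{\x^*}{\x}
\text{ for all }\x'\in S\}.
\]
The inequality is strict when $\x'\in\inte S$. Hence the cone is empty unless
$\x\in\partial S$. Also, if $\inte S\ne\emptyset$, no convex combination of its
elements is zero, so the cone is convex.

We use two standard facts \cite{Ziegler}. A vertex of $S$ is not the midpoint
of two distinct points of $S$. Secondly, $S$ is defined by finitely many
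inequalities $\ip{\ba_i}{\x}\le b_i$ with $\ba_i\ne\mathbf0$. A point that
satisfies all of them strictly is interior, and if the $i$th is tight at
$\x\in S$ then $\ba_i\in C^O_S(\x)$.

\subsection{State-space representations}

As in \cite{HLS14}, the \emph{estimation system} is
\[
\x_k=A\x_{k-1}+Bv_k,\qquad y_k=C\x_{k-1}+n_1v_k,
\]
where
\[
A=\begin{bmatrix}0&I_{m-1}\\-d_{m+1}&-d_m\ \cdots\ -d_2\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1\end{bmatrix},
\]
and $C=[\,n_{m+1}-n_1d_{m+1},\ \dots,\ n_2-n_1d_2\,]$. The matrix $A$ is
invertible because $d\ne0$, and $C\ne0$ by coprimeness. The first columns of
$A$ and $C$ are
\begin{equation}\label{eq:e1}
A\e_1=-dB,\qquad C\e_1=n-dn_1 .
\end{equation}
The \emph{regulator system} is
\[
\x_k^*=A^*\x_{k-1}^*+B^*y_k^*,\qquad dv_k^*+ny_k^*=-(\x_{k-1}^*)_1,
\]
where $A^*:=(A^T)^{-1}$ and $B^*:=A^*C^T$. These are the matrices written out
in \cite[(2.12)]{HLS14}, as one sees on multiplying those by $A^T$.

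\subsection{The uncertainty set}

Let $Q$ be the square $\{(v,y):|v|\le1,\ |y-z_k|\le1\}$. The uncertainty sets
are the polytopes given by $S_0=\{\x_0\}$ and Witsenhausen's recursion
\begin{equation}\label{eq:rec}
S_k=\{A\x+Bv:\ \x\in S_{k-1},\ (v,\,C\x+n_1v)\in Q\}.
\end{equation}
When $\x$ and $v$ satisfy the conditions in \eqref{eq:rec}, we call $A\x+Bv$ a
\emph{successor} to $\x$, and $\x$ a \emph{precursor} of $A\x+Bv$. Thus every
point of $S_k$ has a precursor.

\section{Statement of the propagation theorems}

Fix $k$. As in \cite{HLS14}, we assume throughout that
$\inte S_{k-1}\ne\emptyset$. To lighten the notation, the states at time $k-1$
are written $\x$ and $\x^*$.

\begin{definition}
A point $(v,y)\in Q$ is \emph{aligned} with $(v^*,y^*)$ if
\[
v^*\ne0\ \Rightarrow\ v=\sgn v^*,\qquad
y^*\ne0\ \Rightarrow\ y-z_k=\sgn y^*.
\]
Equivalently, $(v,y)$ maximizes $v^*v'+y^*y'$ over $(v',y')\in Q$. The set
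$M(s,t,z_k)$ consists of the quadruples $(v,y,v^*,y^*)$ in which $(v,y)\in Q$
is aligned with $(v^*,y^*)$ and
\[
y-n_1v=s,\qquad dv^*+ny^*=-t.
\]
\end{definition}

The propagation rule is expressed through $M$.

\begin{definition}
Let $\x\in\partial S_{k-1}$ and $\x^*\in C^O_{S_{k-1}}(\x)$. The set
$T(\x,\x^*,z_k)$ consists of the pairs
\[
(\x_k,\x_k^*)=(A\x+Bv,\ A^*\x^*+B^*y^*)
\]
for which $(v,y,v^*,y^*)\in M(C\x,(\x^*)_1,z_k)$ and $\x_k^*\ne\mathbf0$. The
set of states $\x_k$ occurring in these pairs is $X(\x,\x^*,z_k)$.
\end{definition}

It remains to say which normals are prescribed.

\begin{definition}\label{def:R}
For $\x\in\partial S_{k-1}$, let $R(\x)$ be the set of vectors in
$C^O_{S_{k-1}}(\x)$ with first component zero, if there are any. Otherwise let
$R(\x)$ be the whole cone. In the latter case, by convexity, the first
component has the same sign throughout the cone.
\end{definition}

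In \cite{HLS14} the set $X$ is formed from an arbitrary $\x^*\in R(\x)$, which
is then dropped from the notation. Our theorems hold for every such $\x^*$, so
it does not matter which is taken. The first contains Theorems 3.3 and 3.6 of
\cite{HLS14}, and is proved in Section~\ref{sec:comb}. The second is Theorem
3.7 of \cite{HLS14}, with the case $m=1$ corrected, and is proved in
Section~\ref{sec:end}.

\begin{theorem}\label{thm:sound}
Let $\x\in\partial S_{k-1}$ and $\x^*\in C^O_{S_{k-1}}(\x)$. If
$(\x_k,\x_k^*)\in T(\x,\x^*,z_k)$, then $\x_k$ is a successor to $\x$,
$\x_k\in\partial S_k$, and $\x_k^*\in C^O_{S_k}(\x_k)$. In particular, every
element of $X(\x,\x^*,z_k)$ is a successor to $\x$ on the boundary of $S_k$.
\end{theorem}

\begin{theorem}\label{thm:vertex}
Let $\x_k$ be a vertex of $S_k$. Suppose that $m\ge2$, or that $m=1$ and
$|C\x_k+dz_k|\ne|n|+|d|$. Then every precursor $\x$ of $\x_k$ lies in
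$\partial S_{k-1}$. Moreover, for every such $\x$ and every $\x^*\in R(\x)$, we
have $\x_k\in X(\x,\x^*,z_k)$, and $(\x_k,\x_k^*)\in T(\x,\x^*,z_k)$ for some
$\x_k^*\in C^O_{S_k}(\x_k)$.
\end{theorem}

The hypothesis for $m=1$ does not appear in \cite{HLS14}, but it cannot be
omitted.

\begin{example}\label{ex:one}
Take $P(\lambda)=2\lambda/(1-\lambda/2)$, so that $A=1/2$, $B=1$, $C=2$ and
$n_1=0$. Let $\x_0$ and all measurements be zero. Only states in $[-1/2,1/2]$
have successors. Hence $S_1=[-1,1]$, and $S_k=[-5/4,5/4]$ for $k\ge2$. For
$k\ge2$ no boundary point of $S_{k-1}$ has a successor, so the rule reaches
neither vertex of $S_k$.
\end{example}

\section{Combined recursion in the estimation and regulator systems}
\label{sec:comb}

The two systems are linked by the following identity.

\begin{lemma}\label{lem:pair}
Let $\x_k^*=A^*\x^*+B^*y^*$ and $dv^*+ny^*=-(\x^*)_1$. Then
\begin{equation}\label{eq:adj}
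A^T\x_k^*=\x^*+y^*C^T,\qquad B^T\x_k^*=v^*+n_1y^*.
\end{equation}
Consequently, for all $\x'$ and $v'$, and with $y'=C\x'+n_1v'$,
\begin{equation}\label{eq:pair}
\ip{\x_k^*}{A\x'+Bv'}=\ip{\x^*}{\x'}+(v^*v'+y^*y').
\end{equation}
\end{lemma}

\begin{proof}
The first equation in \eqref{eq:adj} restates the definitions of $A^*$ and
$B^*$. By \eqref{eq:e1}, its first component reads
\[
-dB^T\x_k^*=(\x^*)_1+y^*(n-dn_1)=-d(v^*+n_1y^*),
\]
which gives the second. Expanding the left side of \eqref{eq:pair} by means of
\eqref{eq:adj} gives the right side.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sound}]
Let $(v,y,v^*,y^*)\in M(C\x,(\x^*)_1,z_k)$ generate the pair. Since
$(v,y)\in Q$ and $y=C\x+n_1v$, the state $\x_k$ is a successor to $\x$. Every
point of $S_k$ has the form $A\x'+Bv'$ with $\x'\in S_{k-1}$ and
$(v',y')\in Q$. On the right of \eqref{eq:pair}, the first term is maximized
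over $S_{k-1}$ at $\x$, and the second is maximized over $Q$ at $(v,y)$. So
$\x_k$ maximizes $\ip{\x_k^*}{\cdot}$ over $S_k$. As $\x_k^*\ne\mathbf0$, this
gives $\x_k^*\in C^O_{S_k}(\x_k)$ and $\x_k\in\partial S_k$.
\end{proof}

\section{Precursors of a given $\x_k\in S_k$}

We now start from $\x_k$, and distinguish whether or not it has a precursor in
the interior of $S_{k-1}$.

\subsection{States with an interior precursor}

\begin{proposition}\label{prop:int}
If a vertex $\x_k$ of $S_k$ has a precursor in $\inte S_{k-1}$, then $m=1$ and
$|C\x_k+dz_k|=|n|+|d|$.
\end{proposition}

\begin{proof}
Let $\x\in\inte S_{k-1}$ be the precursor, with $\x_k=A\x+Bv$ and
$y=C\x+n_1v$. If $m\ge2$, choose a small $\bu\ne\mathbf0$ with $C\bu=0$. The
states $\x\pm\bu$ lie in $S_{k-1}$ and give the same output $y$ under the input
$v$. So $\x_k\pm A\bu\in S_k$, which is impossible for a vertex.

Thus $m=1$, $A=-d$, $B=1$ and $C=n-dn_1$. Every $(v',y')\in Q$ near $(v,y)$ is
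realized by the state $(y'-n_1v')/C\in S_{k-1}$, and the resulting successor is
$(nv'-dy')/C$. Since $\x_k$ is an endpoint of $S_k$, the linear function
$nv'-dy'$ has a local, hence global, extremum over $Q$ at $(v,y)$. Its value
there is $C\x_k$, and its extreme values are $-dz_k\pm(|n|+|d|)$.
\end{proof}

\subsection{States with no interior precursor}

The next Proposition is the main step.

\begin{proposition}\label{prop:bdry}
Suppose $\x_k\in S_k$ has no precursor in $\inte S_{k-1}$. Let $\x$ be a
precursor, with $\x_k=A\x+Bv$, and let $\x^*\in R(\x)$. Then
$\x_k\in X(\x,\x^*,z_k)$, except possibly when
\begin{equation}\label{eq:exc}
n_1=0,\quad |v|<1,\quad\text{and $\x^*$ is a multiple of $C^T$.}
\end{equation}
\end{proposition}

\begin{proof}
Put $y=C\x+n_1v$ and $t=(\x^*)_1$. We need a pair $(v^*,y^*)$, aligned with
$(v,y)$, such that $dv^*+ny^*=-t$ and $\x_k^*:=A^*\x^*+B^*y^*\ne\mathbf0$. The
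last condition holds automatically when $y^*=0$, because $A^*$ is invertible.
So if $t=0$ we may take $(v^*,y^*)=(0,0)$.

Let $t\ne0$. By Definition~\ref{def:R}, every defining inequality of $S_{k-1}$
that is tight at $\x$ has $t(\ba_i)_1>0$. Hence, for all small $\varepsilon>0$,
the point $\x_\varepsilon:=\x-\varepsilon t\e_1$ satisfies every defining
inequality strictly, and so lies in $\inte S_{k-1}$. By \eqref{eq:e1},
\[
A\x_\varepsilon+B(v-\varepsilon td)=\x_k,\qquad
C\x_\varepsilon+n_1(v-\varepsilon td)=y-\varepsilon tn .
\]
But $\x_\varepsilon$ is not a precursor of $\x_k$, so
$(v-\varepsilon td,\ y-\varepsilon tn)\notin Q$ for all small $\varepsilon>0$.
The displacement therefore crosses a side of $Q$ on which $(v,y)$ lies. That
is,
\[
\text{(a)}\ \ v=\sgn(-td),\qquad\text{or}\qquad
\text{(b)}\ \ n\ne0\ \text{ and }\ y-z_k=\sgn(-tn).
\]
In case (a) take $(v^*,y^*)=(-t/d,\,0)$. In case (b) take
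$(v^*,y^*)=(0,\,-t/n)$. In either case the pair is aligned with $(v,y)$ and
satisfies $dv^*+ny^*=-t$.

This finishes the proof unless case (b) gives $\x_k^*=\mathbf0$. Then
\eqref{eq:adj} shows that $\x^*=-y^*C^T$ and $n_1=0$. So either \eqref{eq:exc}
holds or $|v|=1$. If $|v|=1$, use instead $v^*=\delta v$ and
$y^*=-(t+dv^*)/n$, with $\delta>0$ so small that $y^*$ keeps its sign.
Alignment is preserved, and now $B^T\x_k^*=v^*\ne0$ by \eqref{eq:adj}.
\end{proof}

\section{Vertex results and discussion}\label{sec:end}

The vertex theorem follows from the last two Propositions.

\begin{proof}[Proof of Theorem \ref{thm:vertex}]
By Proposition~\ref{prop:int}, every precursor $\x$ of $\x_k$ lies in
$\partial S_{k-1}$. Write $\x_k=A\x+Bv$. If $n_1=0$ and $|v|<1$, then
$\x_k\pm\varepsilon B$ are also successors to $\x$ for small $\varepsilon$,
which is impossible for a vertex. So \eqref{eq:exc} fails, and
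Proposition~\ref{prop:bdry} gives $\x_k\in X(\x,\x^*,z_k)$ for every
$\x^*\in R(\x)$. Thus $(\x_k,\x_k^*)\in T(\x,\x^*,z_k)$ for some $\x_k^*$, and
$\x_k^*\in C^O_{S_k}(\x_k)$ by Theorem~\ref{thm:sound}.
\end{proof}

Both theorems are now proved. We end with some by-products, the first of which
says exactly what the rule produces.

\begin{corollary}\label{cor:X}
Let $\x\in\partial S_{k-1}$ and $\x^*\in R(\x)$. Suppose that $n_1\ne0$, or
that $\x^*$ is not a multiple of $C^T$. Then $X(\x,\x^*,z_k)$ is the set of
those successors to $\x$ that have no precursor in $\inte S_{k-1}$.
\end{corollary}

\begin{proof}
Such successors belong to $X$ by Proposition~\ref{prop:bdry}. Conversely, let
$(\x_k,\x_k^*)\in T(\x,\x^*,z_k)$, and let $\x'$ be any precursor of $\x_k$.
The left side of \eqref{eq:pair} is the same for $\x'$ as for $\x$, and for
$\x$ both terms on the right are maximal. So both are maximal for $\x'$ too. In
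particular $\x^*\in C^O_{S_{k-1}}(\x')$, and hence $\x'\in\partial S_{k-1}$.
\end{proof}

Under the hypothesis of the Corollary, then, $X$ is independent of the choice
of $\x^*\in R(\x)$. Independence is asserted without any such hypothesis in
\cite[Proposition 3.5]{HLS14}, but it can fail at points that are not vertices.
This is why we have kept $\x^*$ in the notation.

\begin{example}
Take $P(\lambda)=\lambda^2/(1-\lambda-\lambda^2)$, $\x_0=\mathbf0$,
$z_1=z_2=0$ and $z_3=2$. Then $C=[1,0]$ and
$S_2=\{(\xi_1,\xi_2):|\xi_1|\le1,\ |\xi_2-\xi_1|\le1\}$. At $\x=(1,0)$ the set
$R(\x)$ contains both $(1,0)$ and $(1,-1)$. For either of these the input $v=0$
forces $(v^*,y^*)=(0,-1)$, so that $\x_3^*=A^*(\x^*-C^T)$. The successor
$A\x=(0,1)$ therefore belongs to $X$ for the second choice and not for the
first. Since $S_3$ is a translate of $S_2$, the same configuration can be
reproduced at any later time.
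\end{example}

Finally, the proofs use only the single step \eqref{eq:rec}. The set $S_{k-1}$
may be any polytope with non-empty interior, and the restriction $k\ge2m$ made
in \cite{HLS14} is not needed. For the same reason the coefficients in the
state-space representation may vary with $k$, provided that $d\ne0$ and $C\ne0$
at the step concerned.

\end{document}
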